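\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dK}{d_{\mathcal K}}
\newcommand{\dB}{d_{\mathcal B}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Count Statistics in Dense Random Simplicial Complexes:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tem\v{c}inas, Nanda and Reinert stated multivariate central limit theorems, with rates, for subcomplex counts and for lexicographically critical simplices in the dense multi-parameter random simplicial complex. Their main theorem cannot be proved as printed, because three of its six assertions have counterexamples. We give short, self-contained proofs of the three true assertions and of corrected versions of the other three. Critical simplex counts are not asymptotically normal when both edges and triangles are random. When the first $k'\ge1$ parameters equal one they are, and the optimal rate for smooth test functions is $n^{-k'/2}$.
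\end{abstract}

\section{Introduction}

The multi-parameter random simplicial complex $\X(n,\mathbf p)$ is a natural null model for data with higher-order interactions. It is built one dimension at a time: a $k$-simplex whose boundary is present is added with probability $p_k$. Testing such a model requires the approximate distribution of a statistic. Tem\v{c}inas, Nanda and Reinert \cite{TNR} consider two, the counts of given subcomplexes and the counts of simplices left unpaired by the lexicographical Morse matching. Their main result \cite[Theorem 1.2]{TNR} is a normal approximation for both. Its proof uses generalised $U$-statistics, an exact variance formula that fills an appendix, and an approximation theorem imported from \cite{TNR2}.

This paper has three aims:
\begin{enumerate}
\item to prove the true parts of that theorem briefly and from first principles;
\item to show that the other parts are false, so that no proof of the printed statement exists;
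\item to prove correct statements in their place.
\end{enumerate}

\subsubsection*{Where the proof becomes shorter}

No exact variance is needed. For subcomplex counts, one double count gives the variance lower bound, the limiting covariance and an explicit constant. For critical simplices, only pairs with the same least vertex and the smallest possible overlap contribute to the leading order. Their covariances sum to a difference of two geometric series, which replaces \cite[Appendix A]{TNR}. Both smooth approximations then follow from one lemma, proved here in half a page.

\subsubsection*{Where the statement fails}

Subcomplex counts can satisfy quadratic identities, and convex sets detect these. Critical simplices are concentrated near the first few vertices, so less averaging takes place than \cite{TNR} claims. In the clique complex of $G(n,p)$, for instance, the single edge $\{1,2\}$ decides whether about $p^2n$ other edges are critical, and this is the order of the whole count.

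\subsection*{Main results}

The parameters $p_i\in[0,1]$ do not depend on $n$. Let $k'$ be the number of leading parameters equal to $1$, and put
\[
r=k'+2,\qquad p=p_{k'+1}\in(0,1),\qquad \lambda=1/p-1 .
\]
Thus the smallest random simplices have $r$ vertices. We study two vectors in $\RR^d$, with each coordinate standardised to mean $0$ and variance $1$.
\begin{itemize}
\item $W^{(1)}$ counts copies of fixed complexes $\cL_1,\dots,\cL_d$. Here $\cL_i$ has $m_i$ vertices, it has $e_i\ge1$ simplices with $r$ vertices, and a given copy of it is present with probability $\pi_i>0$.
\item $W^{(2)}$ counts critical simplices of dimensions $k'+1,\dots,k'+d$. Here $p_j>0$ for $j\le k'+d$.
\end{itemize}
These positivity conditions only exclude constant counts, which cannot be standardised. Let $\Sigma_a$ be the covariance matrix of $W^{(a)}$, and let $G^{(a)}$ be centred normal with covariance $\Sigma_a$. Let $\cH$ be the class of $C^3$ functions $h$ with $|h|_3:=\max_{i,j,k}\|\partial_{ijk}h\|_\infty<\infty$; it contains the test functions of \cite{TNR}. Write $\dK$ and $\dB$ for the largest difference in probability over convex sets and over axis-parallel boxes.

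The six assertions of \cite[Theorem 1.2]{TNR}, and their status, are as follows.
\begin{center}
\begin{tabular}{lll}
 & Assertion & Status\\ \hline
(A1) & smooth error for $W^{(1)}$ at most $B|h|_3n^{-(k'+2)/2}$, $B$ explicit & true\\
(A2) & $\dK(W^{(1)},G^{(1)})=O(n^{-(k'+2)/8})$ & false; true for boxes\\
(A3) & $(\Sigma_1)_{ij}\to1$ & true\\
(B1) & smooth error for $W^{(2)}$ of order $|h|_3n^{-(k'+2)/2}$ & false; the sharp exponent is $k'/2$\\
(B2) & $\dK(W^{(2)},G^{(2)})=O(n^{-(k'+2)/8})$ & true if $k'\ge1$; false if $k'=0<p_2$\\
(B3) & $(\Sigma_2)_{ij}$ has an explicit limit in $[0,1)$ for $i\neq j$ & true
\end{tabular}
\end{center}

For the limit in (B3), put
\[
\rho_m=\prod_{j=1}^m p_j^{\binom mj},\qquad u_i=\frac1{\rho_{r+i-1}}-\frac1{2p},\qquad v_i=\frac1{\rho_{r+i-1}}-\frac12 .
\]

\begin{theorem}\label{thm:main}
Let $h\in\cH$.
\begin{enumerate}
\item Put $B=\frac32r^{r/2}\lambda^{-3/2}\big(\sum_ie_i/\pi_i\big)^3$. For every $n\ge\max_im_i$,
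\[
|\EE h(W^{(1)})-\EE h(G^{(1)})|\le B|h|_3\,n^{-(k'+2)/2},\qquad
\dB(W^{(1)},G^{(1)})\le C_dB^{1/4}n^{-(k'+2)/8},
\]
where $C_d$ depends only on $d$. Moreover $(\Sigma_1)_{ij}=1+O(1/n)$.

\item There is a constant $C$, independent of $n$ and $h$, such that for all large $n$,
\[
|\EE h(W^{(2)})-\EE h(G^{(2)})|\le C|h|_3\,n^{-k'/2}.
\]
If $k'\ge1$, then $\dK(W^{(2)},G^{(2)})=O(n^{-k'/2+\eta})$ for every $\eta>0$, and in particular it is $O(n^{-(k'+2)/8})$. For every $k'$, the matrix $\Sigma_2$ has a positive definite limit, with entries
\begin{equation}\label{eq:limit}
\sigma_\infty(i,j)=\frac{2\sqrt{u_iu_j}}{u_i+u_j}\cdot\frac{2\sqrt{v_iv_j}}{v_i+v_j}\in[0,1)\qquad(i<j).
\end{equation}
The right side is read as $0$ when $j=d$ and $p_{k'+d+1}=0$.
\end{enumerate}
\end{theorem}

Clearing denominators in \eqref{eq:limit} gives the formula of \cite[Lemma 6.4]{TNR}. The next theorem shows that the changes to the printed statement are forced.

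\begin{theorem}\label{thm:false}
\leavevmode
\begin{enumerate}
\item For every $k'\ge0$ there are parameters and connected complexes with $\liminf_n\dK(W^{(1)},G^{(1)})>0$.
\item If $k'=0$ and $p_2>0$, then $W^{(2)}_1$ is bounded below by a constant independent of $n$. It is therefore not asymptotically normal.
\item For every $k'\ge0$ there are parameters and $c>0$ with $\EE\big[(W^{(2)}_1)^3\big]\ge cn^{-k'/2}$ for large $n$. Hence $h(x)=x_1^3$ refutes (B1), and the exponent $k'/2$ is optimal.
\end{enumerate}
\end{theorem}

\subsection*{Related work}

Numbered references to \cite{TNR,TNR2} are to the arXiv versions; we have not compared the journal versions. The model is studied in \cite{CF}. The matching goes back to Kahle \cite{Kahle}, and its expected critical counts were estimated in \cite{BR}. The case $p_2=p_3=\dots=1$ of Theorem \ref{thm:false}(2) also contradicts \cite[Theorem 1.3]{TNR2}.

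The analytic ideas in Section \ref{sec:tools} are not new. Lemma \ref{lem:smooth} is a compact form of the argument of Barbour, Karo\'nski and Ruci\'nski \cite{BKR}, which was extended to vectors in \cite{Raic,TNR2}. For its interpolation form see \cite{Rollin}. The recursion in Lemma \ref{lem:sets} is that of G\"otze \cite{Gotze} and Rinott and Rotar \cite{RR}, and Fang \cite{Fang} has a sharper bound for uniformly bounded summands. A recent convex-set bound for hypergraph degrees \cite{ZXR} includes the dependence on the least eigenvalue that is missing from \cite{TNR}. Univariate rates for subhypergraph counts are given in \cite{MNS}, which also uses nonnegativity to rule out normal limits, as we do. The non-normal behaviour of disconnected terms in subgraph counts is known from \cite{JN}; see also \cite{SS}.

Our contribution is the shorter covariance analysis, the counterexamples and the corrected rates. The proofs use no result from the papers above.

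\subsection*{Organisation and notation}

Section \ref{sec:prelim} defines the counts. Section \ref{sec:mle} gives a brief proof of the other headline result of \cite{TNR}, on maximum likelihood; it is not used later. Section \ref{sec:tools} contains the approximation lemmas. Sections \ref{sec:sub} and \ref{sec:crit} treat $W^{(1)}$ and $W^{(2)}$, and each ends with its counterexamples.

For $x\in\RR^d$, $|x|$ is the $\ell^1$ norm, and $\|Y\|_q=(\EE|Y|^q)^{1/q}$. For a finite set $s$ of integers, $s_-=s\setminus\{\min s\}$. We abbreviate $s\cup\{j\}$ to $s\cup j$. Constants $C$ may change from line to line and never depend on $n$.

\section{Topological preliminaries}\label{sec:prelim}

For $\alpha\subseteq[n]$ with $|\alpha|\ge2$, let $\xi_\alpha$ be independent Bernoulli$(p_{|\alpha|-1})$ variables, and put $\xi_\alpha=1$ for $|\alpha|\le1$. A nonempty set $s$ is a simplex of $\X=\X(n,\mathbf p)$ when $\xi_\alpha=1$ for all $\alpha\subseteq s$. We call the $\xi_\alpha$ with $|\alpha|\ge r$ \emph{bits}; all the others equal $1$.

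A \emph{copy} of $\cL$ is a subcomplex of the full simplex on $[n]$ that is isomorphic to $\cL$. The number of copies contained in $\X$ is denoted by $T(\cL)$.

The \emph{lexicographical matching} pairs a simplex $s$ with $s\cup j$, where $j$ is the least vertex such that $j<\min s$ and $s\cup j\in\X$, if there is one. Unpaired simplices are \emph{critical}. For $|s|\ge2$ put
\begin{equation}\label{eq:UV}
U_s=\prod_{\alpha\subseteq s}\xi_\alpha\prod_{j<\min s}\Big(1-\prod_{\beta\subseteq s}\xi_{\beta\cup j}\Big),\qquad
V_s=\prod_{\alpha\subseteq s}\xi_\alpha\prod_{j<\min s}\Big(1-\prod_{\beta\subseteq s_-}\xi_{\beta\cup j}\Big).
\end{equation}
Then $U_s$ indicates that $s$ is a simplex not paired with a coface. Similarly $V_s$ indicates that $s$ is a simplex paired with a face, which can only be $s_-$. Since $V_s\le U_s$, the indicator that $s$ is critical is $J_s=U_s-V_s$. We write $T_m=\sum_{|s|=m}J_s$, so that $W^{(2)}$ standardises $(T_r,\dots,T_{r+d-1})$.

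\section{Maximum likelihood estimation}\label{sec:mle}

In this section only, let $p_1,\dots,p_d\in(0,1)$. Let $S_i$ count the $i$-simplices of $\X$, and let $H_i$ count the $(i+1)$-sets whose proper faces all lie in $\X$. The estimator of \cite{TNR} is $\hat p_i=S_i/H_i$, taken to be $0$ if $H_i=0$. Put $P_i=\prod_{j<i}p_j^{\binom{i+1}{j+1}}$ and $Z_i=\binom n{i+1}^{1/2}(\hat p_i-p_i)$.

\begin{proposition}
For $i\le d$ we have $\EE\hat p_i\to p_i$ and $\Var\hat p_i\to0$, and $Z_i$ tends to $N(0,p_i(1-p_i)/P_i)$ in Kolmogorov distance. For $i<j\le d$ we have $\Cov(Z_i,Z_j)\to0$.
\end{proposition}

This is \cite[Theorem 1.1]{TNR}. The variance printed there is a misprint, and ours agrees with \cite[Theorem 3.5]{TNR}.

\begin{proof}
Disjoint sets contribute independently to $H_i$, so $H_i/\binom n{i+1}\to P_i$ in probability by Chebyshev's inequality. Given the $(i-1)$-skeleton, $S_i$ is Binomial$(H_i,p_i)$. The theorems of de Moivre--Laplace and Slutsky give the normal limit, and the convergence is uniform because the limit is continuous. Bounded convergence gives the two moments of $\hat p_i$.

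For $i<j$, the $(j-1)$-skeleton determines $\hat p_i$, and the conditional mean of $\hat p_j$ given this skeleton is $p_j\one\{H_j>0\}$. Hence $|\Cov(\hat p_i,\hat p_j)|\le\PP(H_j=0)\le(1-P_j)^{\lfloor n/(j+1)\rfloor}$, which decays exponentially.
\end{proof}

\section{Probabilistic tools}\label{sec:tools}

Let $W=\sum_sX_s$ be a finite sum of centred random vectors in $\RR^d$, each a function of a specified nonempty set of bits. Write $s\sim t$ when the two sets meet, so that $s\sim s$, and define
\[
D_s=\sum_{t\sim s}|X_t|,\qquad \Gamma_q=\sum_s\|X_s\|_q\|D_s\|_q^2 .
\]
Let $G$ be centred normal, independent of $W$, with the same covariance $\Sigma=\sum_{s\sim t}\EE X_sX_t^{\mathsf T}$.

\subsection{Smooth test functions}

\begin{lemma}\label{lem:smooth}
For $h\in\cH$ we have $|\EE h(W)-\EE h(G)|\le\frac32\Gamma_3|h|_3$.
\end{lemma}

\begin{proof}
Let $D$ be a constant that bounds every $D_s$. For $f\in\cH$, let the random variable $\omega(f)$ be the largest absolute value of a third partial derivative of $f$ within distance $2D$ of $W$. Obtain $W^s$ from $W$ by deleting the summands adjacent to $s$, and $W^{st}$ by deleting those adjacent to $s$ or $t$.

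By independence, $\EE[X_s\cdot\nabla f(W^s)]=0$. Expanding $\nabla f(W^s)$ about $W$ gives
\[
\Big|\EE[X_s\cdot\nabla f(W)]-\sum_{t\sim s}\EE\langle X_sX_t^{\mathsf T},\nabla^2f(W)\rangle\Big|\le\tfrac12\EE\big[|X_s|D_s^2\,\omega(f)\big].
\]
The centred matrix $X_sX_t^{\mathsf T}-\EE X_sX_t^{\mathsf T}$ is independent of $W^{st}$, and $|W-W^{st}|\le D_s+D_t$. Therefore
\[
\big|\EE\langle X_sX_t^{\mathsf T}-\EE X_sX_t^{\mathsf T},\nabla^2f(W)\rangle\big|\le\EE\big[\big(|X_s||X_t|+\EE[|X_s||X_t|]\big)(D_s+D_t)\,\omega(f)\big].
\]
Sum the first bound over $s$ and the second over $s\sim t$, using the symmetry in $s$ and $t$. This gives
\begin{equation}\label{eq:stein}
\big|\EE\big[W\cdot\nabla f(W)-\langle\Sigma,\nabla^2f(W)\rangle\big]\big|\le\EE[Q\,\omega(f)],\qquad
Q=\sum_s\big(\tfrac52|X_s|D_s+2\EE[|X_s|D_s]\big)D_s .
\end{equation}
H\"older's inequality gives $\|Q\|_q\le\frac92\Gamma_{3q}$ for $q\ge1$.

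Now put $Y_\tau=\tau W+\sqrt{1-\tau^2}\,G$ and $f_\tau(x)=\EE h(\tau x+\sqrt{1-\tau^2}\,G)$. Gaussian integration by parts shows that, for $0<\tau<1$,
\[
\frac{d}{d\tau}\EE h(Y_\tau)=\EE\big[W\cdot\nabla h(Y_\tau)-\tau\langle\Sigma,\nabla^2h(Y_\tau)\rangle\big]
=\frac1\tau\,\EE\big[W\cdot\nabla f_\tau(W)-\langle\Sigma,\nabla^2f_\tau(W)\rangle\big].
\]
By \eqref{eq:stein},
\begin{equation}\label{eq:interp}
|\EE h(W)-\EE h(G)|\le\int_0^1\EE[Q\,\omega(f_\tau)]\,\frac{d\tau}\tau .
\end{equation}
Since $\omega(f_\tau)\le\tau^3|h|_3$, the lemma follows.
\end{proof}

\subsection{Boxes and convex sets}

\begin{lemma}\label{lem:sets}
\leavevmode
\begin{enumerate}
\item If $\Sigma$ has unit diagonal, then $\dB(W,G)\le C_d\Gamma_3^{1/4}$.
\item Let $q\ge2$. Suppose that the eigenvalues of $\Sigma$ are at least $\kappa>0$, that $\Gamma_{3q}\le\gamma$, and that $D_s\le\gamma$ surely for every $s$. Then $\dK(W,G)\le C\gamma^{1-1/q}$, where $C$ depends only on $d,\kappa,q$.
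\end{enumerate}
\end{lemma}

\begin{proof}
For convex $A$ define the convex sets $A^\epsilon=A+[-\epsilon,\epsilon]^d$ and $A^{-\epsilon}=\{x:x+[-\epsilon,\epsilon]^d\subseteq A\}$, and the shell $\partial_\epsilon A=A^\epsilon\setminus A^{-\epsilon}$. For boxes in case (1), and for convex sets in case (2),
\begin{equation}\label{eq:shell}
\PP(G\in\partial_\epsilon A)\le C\epsilon .
\end{equation}
In case (1) the shell lies in $2d$ coordinate slabs of width $2\epsilon$. In case (2), pass from $A$ to $A^{\pm\epsilon}$ one coordinate at a time. By convexity, step $i$ changes the set by length at most $2\epsilon$ on each line in direction $i$. Given the other coordinates, $G_i$ is normal with variance at least $\kappa$, so \eqref{eq:shell} follows.

Let $h_A$ be the convolution of $\one_A$ with a fixed smooth probability density on $[-1,1]^d$, rescaled to $[-\epsilon,\epsilon]^d$. Then $\one_{A^{-\epsilon}}\le h_A\le\one_{A^\epsilon}$, $|h_A|_3\le C_d\epsilon^{-3}$ and $|\nabla h_A|\le C_d\epsilon^{-1}\one_{\partial_\epsilon A}$. The functions $h_{A^{-\epsilon}}\le\one_A\le h_{A^\epsilon}$ agree outside $\partial_{2\epsilon}A$. So in either case the distance $\delta$ to be bounded satisfies
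\begin{equation}\label{eq:smoothing}
\delta\le C\epsilon+\sup_A|\EE h_A(W)-\EE h_A(G)|,
\end{equation}
with $A$ ranging over the same class. Lemma \ref{lem:smooth} with $\epsilon=\Gamma_3^{1/4}$ proves (1).

For (2) we may assume that $\gamma$ is small. Take $D=\gamma$, $\epsilon=\gamma^{1-1/q}\ge\gamma$ and $h=h_A$ in \eqref{eq:interp}. The range $\tau>1-\epsilon^3$ contributes at most $C\gamma$. For smaller $\tau$, move two derivatives onto the density $\varphi$ of $G$:
\[
\partial_{ijk}f_\tau(x)=\frac{\tau^3}{1-\tau^2}\,\EE\Big[\frac{\partial_{jk}\varphi(G)}{\varphi(G)}\,\partial_ih\big(\tau x+\sqrt{1-\tau^2}\,G\big)\Big].
\]
The variable $H=\max_{j,k}|\partial_{jk}\varphi(G)|/\varphi(G)$ is independent of $Q$ and has $\|H\|_q\le C$. If $|x-W|\le2\epsilon$, the last factor vanishes unless $Y_\tau\in\partial_{3\epsilon}A$. Hence
\[
\EE[Q\,\omega(f_\tau)]\le\frac{C\tau^3}{\epsilon(1-\tau)}\,\EE\big[QH\one\{Y_\tau\in\partial_{3\epsilon}A\}\big]
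\le\frac{C\gamma\tau^3}{\epsilon(1-\tau)}\,\PP(Y_\tau\in\partial_{3\epsilon}A)^{1-1/q}.
\]
Condition on $G$ and replace $W$ by an independent copy of $G$. This changes the probability that $Y_\tau$ lies in a convex set by at most $\delta$, and it gives $Y_\tau$ the law of $G$. So the last probability is at most $2\delta+C\epsilon$. Now integrate in $\tau$, using $(\delta+\epsilon)^{1-1/q}\le\epsilon^{-1/q}(\delta+\epsilon)$ and $\gamma\epsilon^{-1-1/q}=\gamma^{1/q^2}$. Then \eqref{eq:smoothing} becomes
\[
\delta\le C\epsilon+C\gamma^{1/q^2}\log(1/\gamma)\,(\delta+\epsilon).
\]
For small $\gamma$ the coefficient of $\delta$ on the right is at most $1/2$, so $\delta\le C\epsilon$.
\end{proof}

\section{Subcomplex counts}\label{sec:sub}

Let $N_i\asymp n^{m_i}$ be the number of copies of $\cL_i$, and let $I_F$ indicate that the copy $F$ lies in $\X$. Put $R=\binom nr$. By symmetry, each $r$-set is a simplex of exactly $e_iN_i/R$ copies of $\cL_i$. Two copies share a bit exactly when they share a simplex with $r$ vertices.

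\subsection{The limiting covariance}

\begin{lemma}\label{lem:subcov}
Put $b_i=e_i\pi_iN_i\sqrt{\lambda/R}\asymp n^{m_i-r/2}$. Then
\[
b_ib_j\le\Cov\big(T(\cL_i),T(\cL_j)\big)\le b_ib_j\big(1+O(1/n)\big).
\]
\end{lemma}

\begin{proof}
Suppose that copies $F$ of $\cL_i$ and $F'$ of $\cL_j$ share $\ell$ simplices with $r$ vertices. Then
\[
\Cov(I_F,I_{F'})\ge\pi_i\pi_j(p^{-\ell}-1)\ge\pi_i\pi_j\lambda\ell ,
\]
with equality throughout if $\ell\le1$. Counting by the shared simplex, the sum of $\ell$ over all pairs is $R\cdot(e_iN_i/R)(e_jN_j/R)$. So the right sides sum to $b_ib_j$. Pairs with $\ell\ge2$ have at least $r+1$ common vertices, so there are only $O(n^{m_i+m_j-r-1})$ of them.
\end{proof}

\subsection{Normal approximation}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Lemma \ref{lem:subcov} gives $(\Sigma_1)_{ij}=1+O(1/n)$. For a copy $F$ of $\cL_i$, let $X_F$ be $(I_F-\pi_i)/\sqrt{\Var T(\cL_i)}$ placed in coordinate $i$. Then $|X_F|\le1/b_i$, and
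\[
D_F\le e_i\sum_j\frac{e_jN_j}{R\,b_j}=\frac{e_i}{\sqrt{\lambda R}}\sum_j\frac1{\pi_j}.
\]
Therefore
\[
\Gamma_3\le\sum_i\frac{N_i}{b_i}\cdot\frac{e_i^2}{\lambda R}\Big(\sum_j\frac1{\pi_j}\Big)^2\le\lambda^{-3/2}R^{-1/2}\Big(\sum_i\frac{e_i}{\pi_i}\Big)^3 .
\]
Since $R\ge(n/r)^r$, Lemmas \ref{lem:smooth} and \ref{lem:sets}(1) give the two bounds.
\end{proof}

\subsection{Failure for general convex sets}

\begin{proof}[Proof of Theorem \ref{thm:false}(1)]
\emph{The case $k'\ge1$.} For $0\le j\le r$, let $\cL_j$ consist of two simplices with $r$ vertices, exactly $j$ of them common, together with their faces and all edges between their vertices. These complexes are connected, and $\cL_r$ is a single simplex. Every edge is present in $\X$, so
\[
T(\cL_0)+\dots+T(\cL_{r-1})=\binom{T(\cL_r)}2 .
\]
For $n\ge2r$ this says that $g(W^{(1)})=0$, where $g(w)$ is a positive multiple of $w_r^2$ plus an affine function. The polynomial $g$ is not identically zero on the support of $G^{(1)}$, because $G^{(1)}_r$ has variance $1$. Hence $\PP(g(G^{(1)})=0)=0$. The convex sets $\{g\le0\}$ and $\{g<0\}$ thus have equal probability under $G^{(1)}$, and probabilities $1$ and $0$ under $W^{(1)}$. So $\dK\ge1/2$.

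\emph{The case $k'=0$.} Take $p=0.9$, and let $\cL_i$ be the path with $i$ edges, for $i=1,2,3$. Let $S_i$ be the sum of $\prod_{e\in F}(\xi_e-p)$ over copies $F$ of $\cL_i$, the product being over edges. Let $M$ be the corresponding sum over pairs of disjoint edges. Write $\equiv$ for equality up to an affine function of $(S_1,S_2)$, or equivalently of $(T(\cL_1),T(\cL_2))$.

Two disjoint edges are the end edges of four copies of $\cL_3$, so $T(\cL_3)\equiv S_3+4pM$. Also $S_1^2\equiv2M$, because $(\xi_e-p)^2$ is affine in $\xi_e$. With $v=\Var S_1=\binom n2p(1-p)$, it follows that
\[
Y=\frac{S_1^2}{v}+\frac{S_3}{2pv}
\]
is an affine function of $W^{(1)}$. We have $\EE S_3^2=N_3p^3(1-p)^3\le2v^2p(1-p)$. By Chebyshev's inequality,
\[
\PP(Y\le-1)\le\PP(S_3\le-2pv)\le\frac{1-p}{2p}=\frac1{18}.
\]
On the other hand $\EE Y=1$. Since $S_3$ is orthogonal to all polynomials of degree two in the bits, $\Var Y\ge\Var(S_1^2/v)\to2$. The same affine function of $G^{(1)}$ is therefore at most $-1$ with probability at least $\Phi(-\sqrt2)-o(1)$, where $\Phi$ is the standard normal distribution function. Finally, $\Phi(-\sqrt2)-1/18>0.02$.
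\end{proof}

\begin{remark}
In \cite{TNR}, (A2) is deduced from Theorem B.2(2), a convex-set bound with no dependence on the eigenvalues of $\Sigma$. That bound cannot hold. Multiplying all summands by $c>0$ leaves its left side unchanged and multiplies its right side by $c^{3/4}$.
\end{remark}

\section{Critical simplex counts}\label{sec:crit}

All sizes $m,l$ in this section lie in $\{r,\dots,r+d-1\}$. Until Section \ref{sec:top} we assume that $p_{r+d-1}>0$, so that every $\rho_m$ is positive. Let $\nu_m>0$ be the probability that a given $m$-set is a simplex. We need two consequences of \eqref{eq:UV}.

First, $\EE J_s\le\EE U_s=\nu_m(1-\rho_m)^{\min s-1}$ for $|s|=m$. So for each $q\ge1$ there is $\theta\in(0,1)$ such that
\begin{equation}\label{eq:decay}
\|J_s-\EE J_s\|_q\le C\theta^{\min s}.
\end{equation}
Second, every bit $\xi_\alpha$ used by $J_s$ has $\alpha_-\subseteq s$. Hence
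\begin{equation}\label{eq:overlap}
J_s\text{ and }J_t\text{ share a bit only if }|s\cap t|\ge r-1 .
\end{equation}

\subsection{The limiting covariance}

\begin{lemma}\label{lem:critcov}
Write $x=\rho_m$ and $y=\rho_l$. Then
\[
\frac{\Cov(T_m,T_l)}{n^{m+l-r}}\longrightarrow\frac{\nu_m\nu_l}{(r-2)!\,(m-r+1)!\,(l-r+1)!}\left(\frac1{x+y-xy/p}-\frac1{x+y-xy}\right).
\]
Consequently $\Var T_m\asymp n^{2m-r}$, and $\Sigma_2$ tends to the positive definite matrix \eqref{eq:limit}.
\end{lemma}

\begin{proof}
Group the pairs with $|s|=m$, $|t|=l$ and $|s\cap t|\ge r-1$ by their least vertices $a=\min s$ and $b=\min t$. By \eqref{eq:decay}, each has covariance at most $C\theta^{a+b}$ in absolute value. Call a pair \emph{leading} if $a=b$ and $|s\cap t|=r-1$. Given $a$ and $b$, any other pair has at most $m+l-r-1$ vertices left to choose. So the other pairs contribute $O(n^{m+l-r-1})$ in total.

The number of leading pairs with least vertex $a$ is $O(n^{m+l-r})$ uniformly in $a$. For fixed $a$ it is asymptotic to
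\[
\frac{n^{m+l-r}}{(r-2)!\,(m-r+1)!\,(l-r+1)!}.
\]
Such a pair shares only the bits $\xi_{(s\cap t)\cup j}$ with $j<a$, one for each $j$. These do not occur in $V_s$ or $V_t$, because their index sets contain both $j$ and $a$. Thus
\[
\Cov(J_s,J_t)=\Cov(U_s,U_t)=\nu_m\nu_l\big[(1-x-y+xy/p)^{a-1}-(1-x-y+xy)^{a-1}\big].
\]
Summing over $a$ by dominated convergence gives the limit.

For $m=r+i-1$ and $l=r+j-1$, the difference in parentheses in the statement equals
\[
\frac{\lambda}{xy\,(u_i+u_j)(v_i+v_j)} .
\]
Since $\rho_r\le p$ and $\rho_{m+1}\le p\rho_m$, the $u_i$ are positive and distinct, and so are the $v_i$. This gives the order of the variance and the formula \eqref{eq:limit}. That matrix is the Gram matrix of the linearly independent unit vectors $2\sqrt{u_iv_i}\,e^{-u_iz-v_iw}$ in $L^2((0,\infty)^2)$. It is therefore positive definite, with off-diagonal entries less than $1$.
\end{proof}

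\subsection{Normal approximation}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) when $p_{r+d-1}>0$]
For $|s|=m$, let $X_s$ be $(J_s-\EE J_s)/\sqrt{\Var T_m}$ placed in the coordinate of $T_m$. Then $|X_s|\le Cn^{r/2-m}$. By \eqref{eq:overlap}, $s$ has $O(n^{l-r+1})$ neighbours of size $l$. At most $n^{m-1}$ sets of size $m$ have a given least vertex, so \eqref{eq:decay} gives, for every fixed $q$,
\[
D_s\le Cn^{1-r/2},\qquad \sum_s\|X_s\|_q\le Cn^{r/2-1},\qquad\text{and hence}\qquad \Gamma_q\le Cn^{1-r/2}=Cn^{-k'/2}.
\]
Lemma \ref{lem:smooth} gives the smooth bound. By Lemma \ref{lem:critcov}, the eigenvalues of $\Sigma_2$ are bounded away from $0$ for large $n$. So Lemma \ref{lem:sets}(2) gives $\dK=O(n^{-(1-1/q)k'/2})$ for every $q\ge2$. For $q=4$ the exponent is $3k'/8$, which is at least $(k'+2)/8$ when $k'\ge1$.
\end{proof}

\subsection{A vanishing last parameter}\label{sec:top}

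It remains to treat $p_m=0$ for $m=r+d-1$, as happens in the Linial--Meshulam model.

\begin{proof}[Proof of Theorem \ref{thm:main}(2) when $p_m=0$]
For $|s|=m$, the variable $U_s$ now just indicates that $s\in\X$, and it uses only bits inside $s$. Write $T_m=U-V$, where $U=\sum_{|s|=m}U_s$ and $V=\sum_{|s|=m}V_s$. Since $\rho_{m-1}>0$, the bound \eqref{eq:decay} holds for the $V_s$ and for the $J_t$ with $|t|<m$. Call these indicators \emph{rare}.

Lemma \ref{lem:subcov} gives $\Var U\asymp n^{2m-r}$. The proof of Lemma \ref{lem:critcov} gives $\Var V=O(n^{2m-r-1})$, because leading pairs contribute nothing. For $|t|=l<m$, the indicator $J_t$ uses $O(\min t)$ bits, and each is used by $O(n^{m-r})$ of the $U_s$. So \eqref{eq:decay} gives $\Cov(U,T_l)=O(n^{m+l-r-1})$. Thus $\Var T_m\asymp n^{2m-r}$, and $T_m$ is asymptotically uncorrelated with the other coordinates. Lemma \ref{lem:critcov} still applies to those, so the limit of $\Sigma_2$ is as stated.

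Treat $U_s$ and $-V_s$, centred and scaled, as separate summands. As before, every neighbourhood sum is at most $Cn^{1-r/2}$, and the rare summands contribute $O(n^{1-r/2})$ to $\Gamma_q$. Consider a summand indexed by an $l$-set $t$ that shares a bit $\xi_\alpha$ with $U_s$. Either $\alpha\subseteq t$, which leaves $O(n^{l-r})$ choices, or the summand is rare with $\min t>\min\alpha\ge\min s$, which leaves $O(n^{l-r+1})$ choices. The neighbourhood sum of $U_s$ therefore has $L^q$ norm at most $Cn^{-r/2}(1+n\theta^{\min s})$. So the $U_s$ contribute at most
\[
Cn^{r/2-m}\sum_{|s|=m}n^{-r}\big(1+n^2\theta^{2\min s}\big)=O(n^{1-r/2})
\]
to $\Gamma_q$, and the proof ends as before.
\end{proof}

\begin{remark}
The only case of (B2) not settled by Theorems \ref{thm:main} and \ref{thm:false} is $k'=0$, $p_2=0$, which forces $d=1$. There $U$ is binomial, and $W^{(2)}$ is within $O(n^{-1/2})$ in $L^2$ of its standardisation. The Berry--Esseen and Chebyshev inequalities give $\dK=O(n^{-1/3})$, so (B2) holds.
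\end{remark}

\subsection{Non-normality and sharpness}

\begin{proof}[Proof of Theorem \ref{thm:false}(2)]
Here $r=2$ and $\rho_2>0$. We have $\EE T_2\le n\sum_{a\ge1}(1-\rho_2)^{a-1}=n/\rho_2$, while $\Var T_2\asymp n^2$ by Lemma \ref{lem:critcov}. Since $T_2\ge0$, there is a constant $c$ with $W^{(2)}_1\ge-c$ for all large $n$. Thus the half-space $\{x_1<-c\}$ has probability $0$ under $W^{(2)}$ and $\Phi(-c)>0$ under $G^{(2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}(3)]
Take $p_{r-1}=p_r=p=1-\varepsilon$ with $(r+1)\varepsilon\le1/2$, so that $1-\rho_r\le(r+1)\varepsilon$. All sets $s,t,u$ below have size $r$. Since $J_s=0$ when $\min s=1$, we have
\[
\EE J_s\le(r+1)\varepsilon,\qquad \sum_s\EE J_s\le2(r+1)\varepsilon\,n^{r-1}.
\]
Expand $\EE(T_r-\EE T_r)^3$ over ordered triples $(s,t,u)$. By \eqref{eq:overlap}, a term vanishes unless one of the three sets meets each of the others in at least $r-1$ vertices. Each set lies in $O(n^2)$ such triples, with a constant depending only on $r$. Multiplying out, each term is at least
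\[
\EE[J_sJ_tJ_u]-(r+1)\varepsilon\,(\EE J_s+\EE J_t+\EE J_u).
\]
The subtracted parts total at most $c_r\varepsilon^2n^{r+1}$, where $c_r$ depends only on $r$.

Now take an $(r-1)$-set $\beta$ with $\min\beta=2$, and let $s,t,u$ be obtained from $\beta$ by adding three distinct vertices larger than $2$. There are $(1+o(1))n^{r+1}/(r-2)!$ such triples. With probability $\varepsilon p^{3r}$, the bit $\xi_{\beta\cup1}$ is $0$ and the bits of the other $3r$ subsets of size $r$ of $s\cup1$, $t\cup1$ and $u\cup1$ are $1$. Then $s\in\X$, $s\cup1\notin\X$ and $s_-\cup1\in\X$, so $s$ is critical. The same holds for $t$ and $u$. Therefore
\[
\liminf_{n\to\infty}\frac{\EE(T_r-\EE T_r)^3}{n^{r+1}}\ge\frac{\varepsilon(1-\varepsilon)^{3r}}{(r-2)!}-c_r\varepsilon^2,
\]
which is positive for small $\varepsilon$. Dividing by $(\Var T_r)^{3/2}\asymp n^{3r/2}$ gives the claim, since $1-r/2=-k'/2$.
\end{proof}

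\begin{remark}
The extra factor $n^{-1}$ in (B1) comes from the proof of \cite[Theorem 6.6]{TNR}. There the number of neighbours of $s$ of size $l$ with a prescribed least vertex $b$ is bounded by $O(n^{l-r})$. For $b=\min s$ the number can be of order $n^{l-r+1}$, and these neighbours form the leading pairs of Lemma \ref{lem:critcov}.
\end{remark}

\end{document}
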